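# Between Layers 2 and 2.25: The Sharp Sample Exponent of a Counterfactual Probability with Binary Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual randomization lets an experimenter read a unit's natural decision and then override it. Yang and Bareinboim use this action, without limit, to define a realizable Layer 2.25 of the causal hierarchy and a falsifiable graphical model for it. In this paper, we determine how far its use can be reduced for a basic query of that layer: the probability that a unit kept on $n$ binary treatments would decline each of them and attain a given outcome. Suppose at most $k$ decisions per unit may be overridden. As $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(n)$, the number of units needed for additive error $\varepsilon$, in the worst case over causal models, is

$$
\max\Big\{\varepsilon^{-2},\ \prod_{j=k+1}^{n}\Big(1+\frac{2n\ln(1/\varepsilon)}{j^2}\Big)\Big\}^{1+o(1)}.
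$$

Ordinary experiments identify the query, but they need $\exp\big((\pi+o(1))\sqrt{2n\ln(1/\varepsilon)}\big)$ units. The override budget can be cut from $n$ to $n/2$, and asymptotically no further, without changing the exponent. The same formula gives the cost of falsifying one specific independence restriction of a Layer 2.25 graphical model.

## 1 Introduction

What can be learned about a causal system depends on what one is allowed to do to it. In the *Pearl Causal Hierarchy* (PCH), passive sampling gives access to the observational layer $\mathcal L_1$, and randomized trials give access to the interventional layer $\mathcal L_2$ [2, 11]. Part of the counterfactual layer $\mathcal L_3$ can be sampled through *counterfactual randomization*, which records a natural decision before replacing it [3, 13]. For example, a physician may state that she would withhold a drug, after which the trial administers it anyway.

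Yang and Bareinboim [15] organize these distributions into two layers, $\mathcal L_{2.25}$ and $\mathcal L_{2.5}$. They prove the inclusions $\mathcal L_2\subseteq\mathcal L_{2.25}\subseteq\mathcal L_{2.5}$ and define graphical models, CBN2.25 and CBN2.5, whose constraints are testable. Their construction permits counterfactual randomization of every variable. In a study with $n$ visits, this may mean overruling the physician $n$ times for one patient.

For binary treatments, the requirement can be dropped entirely if data are unlimited. It is well known that one observational and one experimental distribution determine the effect of a binary treatment on the treated [11], and inclusion–exclusion extends this to many treatments. The value of an override is then statistical. This raises the question we answer: *how many units are needed if only $k$ of the $n$ decisions may be overridden?*

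Earlier causal work studies identification and design with natural treatment values [8, 14]. It also shows that observing *or* intervening on each variable distinguishes the same causal structures as doing both [1]. The closest quantitative results concern the two ends of our problem.

At $k=0$, the problem is a sampling version of approximate inclusion–exclusion [6, 9]. The scale $\sqrt{n\ln(1/\varepsilon)}$ is the approximate degree of OR [4]. Recent work [16] constructs laws that differ on a union, although their low-order intersection probabilities agree and their higher-order ones are small. We do not claim this order of growth as new.

For large $k$, one can read a random subset of the decisions. This is lossy population recovery [5, 10], whose sharp exponent at fixed erasure probability is due to Polyanskiy, Suresh and Wu [12]. We use their upper bound for large $k$. We also borrow their strategy of building a signed measure by complex analysis and hiding it under a common background distribution.

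Our contributions are as follows.

(1) **A Sharp Exponent for Every Budget:** For the query above, we determine the logarithm of the minimax sample size, including its leading constant, uniformly in $k$, as $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(n)$ (Thm. 1). The lower bound allows adaptive designs and the child-specific assignments of $\mathcal L_{2.5}$. To our knowledge, both the constant at $k=0$ and the transition to population recovery are new.

(2) **The Cost of Falsification:** We exhibit a CBN2.25 independence restriction for which detecting a violation of size $\varepsilon$ has the same exponent in the same regime (Thm. 2).

**Notations.** Capitals denote variables, lowercase letters denote values, and $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, and $\mathbb I[\cdot]$ is an indicator. A *subcube* of $\{0,1\}^n$ is obtained by fixing some coordinates. Throughout,

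$$
L=\ln(1/\varepsilon),\qquad T=\sqrt{2nL},\qquad K=k+1 .
$$

Asymptotic notation refers to sequences with $L\to\infty$ and $L/n\to0$. Along them, $L=o(T)$, $\sqrt n=o(T)$ and $T=o(n)$.

**Definitions and Background.** A *structural causal model* (SCM) computes each endogenous variable from its parents and from exogenous variables $\mathbf U$. We consider acyclic SCMs with finite endogenous domains and a known topological order. A *unit* is an independent draw of $\mathbf U$. The potential outcome $\mathbf Y_{\mathbf x}$ is the value of $\mathbf Y$ under $do(\mathbf x)$. The *natural value* of a variable is the output of its own mechanism on the inputs it receives. Appendix A states the outside results we use, and Appendix B contains the proofs.

## 2 Experiments with Limited Counterfactual Randomization

In this section, we define the query (Sec. 2.1) and the permitted experiments (Sec. 2.2), and then state the sample complexity (Sec. 2.3).

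### 2.1 A Query from Layer 2.25

**Definition 1** (Conflict Query). *Let $X_1,\dots,X_n$ be binary variables, listed in topological order, and let $\mathbf x=\mathbf 1$. Set $D_i=1$ if the natural value of $X_i$ is $0$ when the other treatments are set to $1$, and set $D_i=0$ otherwise. For a possibly empty set $\mathbf Y$ of other variables, the* conflict query *is*

$$
Q=P(\mathbf Y_{\mathbf x}=\mathbf y,\ \mathbf D=\mathbf 1).
$$

This is the general form of an elementary $\mathcal L_{2.25}$ probability [15, Def. 3] with binary treatments and $n$ conflicts between natural and assigned values. A treatment whose natural value is not queried can be fixed by passing to a submodel. A treatment queried at its assigned value can be moved into $\mathbf Y$ by consistency.

Expanding $\prod_i(1-(1-D_i))$ and applying consistency gives, in every SCM,

$$
Q=\sum_{B\subseteq[n]}(-1)^{|B|}\,P\big(\mathbf y,\ \mathbf X_B=\mathbf 1\mid do(\mathbf X_{[n]\setminus B}=\mathbf 1)\big).\tag{1}
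$$

Thus, over binary variables, $\mathcal L_2$ determines $\mathcal L_{2.25}$. The inclusion in [15, Thm. 3] cannot be strengthened there to a separation in identifiability.

**Example 1** (Two Visits). *Let $Q$ be the fraction of patients who, when treated at both visits, recover although the physician recommends no treatment each time. Then*

$$
\begin{aligned}
Q={}&P(y\mid do(X_1{=}1,X_2{=}1))-P(y,X_1{=}1\mid do(X_2{=}1))\\
&-P(y,X_2{=}1\mid do(X_1{=}1))+P(y,X_1{=}1,X_2{=}1).
\end{aligned}
$$

*None of these four experiments contradicts a recorded recommendation.* ∎

### 2.2 Override Budgets

**Definition 2** ($k$-Override Experiment). *An experiment processes a unit's variables in topological order. At each variable it does one of the following:*

*(i) it erases the mechanism and assigns a value, without seeing the natural value;*

*(ii) it reads the natural value and then chooses the value that each child receives.*

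*A step of type (ii) is an* override *if some child receives a value other than the natural one. A $k$-override experiment makes at most $k$ overrides on every unit. Its choices may be random and may depend on earlier readings.*

Passive observation is a step of type (ii) with no override. Hence $k=0$ describes ordinary $\mathcal L_2$ experiments, including sequentially adaptive ones. With $k=n$, the event defining $Q$ can be observed directly.

**Definition 3** (Sample Complexity). *A procedure runs $k$-override experiments on $N$ units in succession, choosing each experiment in light of earlier results. It succeeds if its output satisfies $P(|\widehat Q-Q|\le\varepsilon)\ge2/3$ in every SCM with the given variables and order. We write $N_k(n,\varepsilon)$ for the least $N$ that suffices for every conflict query with $n$ treatments.*

### 2.3 The Sample Exponent

**Theorem 1** (Sharp Sample Exponent). *Define*

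$$
\Sigma=\sum_{j=k+1}^{n}\ln\Big(1+\frac{2nL}{j^2}\Big),\qquad \Phi=\max\{2L,\Sigma\}.
$$

*For every $\eta>0$ there is $c>0$ such that, whenever $1/c\le L\le cn$ and $0\le k\le n$,*

$$
(1-\eta)\,\Phi\ \le\ \ln N_k(n,\varepsilon)\ \le\ (1+\eta)\,\Phi .
$$

*The lower bound is witnessed by two SCMs on $n+1$ binary variables with strictly positive observational distributions. They share the same law of $\mathbf D$, and $P(\mathbf D=\mathbf 1)\ge1/3$.*

Both bounds come from writing the probability of a conflict as $\cosh^{-2}(z/2)$. For the lower bound, we mix product distributions against a wave in $z$ of frequency about $T$. A contour shift shows that the mixture is almost invisible to any experiment that sees few conflicts. For the upper bound at small budgets, we expand the query in the same waves and discard frequencies above about $T$.

## 3 Hierarchy of Experimental Budgets

The budgets $k=0,\dots,n$ lead from ordinary trials to direct sampling of the query. In this section, we describe the resulting hierarchy and its consequence for falsifiability.

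**Corollary 1** (Three Regimes). *As $L\to\infty$ with $L=o(n)$, the following hold.*

| Budget | $\ln N_k(n,\varepsilon)$, up to a factor $1+o(1)$ |
|---|---|
| $k/T\to0$ | $\pi T$ |
| $k/T\to\kappa\in(0,\infty)$ | $T\,[\,2\arctan(1/\kappa)-\kappa\ln(1+\kappa^{-2})\,]$ |
| $k/T\to\infty$ | $2L\max\{1,\ n/k-1\}$ |

*In particular, $N_k(n,\varepsilon)=\varepsilon^{-2+o(1)}$ if and only if $\liminf k/n\ge1/2$.*

The first $o(T)$ overrides do not change the leading exponent. Once $k\gg T$, no adaptive design improves on the exponent of reading a random subset of decisions.

**Example 2** (Accuracy $1/n$). *Let $\varepsilon=1/n$. Budgets $n$ and $n/2$ both require $n^{2+o(1)}$ units. A budget of $n/10$ requires $n^{18+o(1)}$ units. Budgets $\sqrt n$ and $0$ both require $\exp((\pi+o(1))\sqrt{2n\ln n})$ units.* ∎

We now turn to graphical models. Let $\mathcal G_n$ have all forward directed edges on $X_1,\dots,X_n,Y$, where $Y$ is binary. It has bidirected edges between all treatments and none at $Y$. As a CBN2.25 [15, Def. 5(i)], it imposes

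$$
\Delta:=P(Y_{\mathbf x}=1,\mathbf D=\mathbf 1)-P(Y_{\mathbf x}=1)\,P(\mathbf D=\mathbf 1)=0 .
$$

**Theorem 2** (Cost of Falsification). *Consider tests that use $k$-override experiments. A test must accept every SCM compatible with $\mathcal G_n$, and reject every SCM with the same order and $|\Delta|\ge\varepsilon$, each with probability at least $2/3$. As $L\to\infty$ with $L=o(n)$, the least sufficient number of units is $\exp((1+o(1))\Phi)$, uniformly in $k$.*

By Eq. (1), this restriction is falsifiable in principle at every budget. Its cost nevertheless ranges from $\varepsilon^{-2+o(1)}$ to $e^{(\pi+o(1))T}$.

The case $k=0$ also gives a sharp constant for approximate inclusion–exclusion.

**Corollary 2** (Weight of Approximations to OR). *Let $W(n,\varepsilon)$ be the least sum of absolute coefficients of a real polynomial that is within $\varepsilon$ of OR on $\{0,1\}^n$. As $L\to\infty$ with $L=o(n)$,*

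$$
\ln W(n,\varepsilon)=(\pi+o(1))\sqrt{nL/2}.
$$

## 4 Conclusions

We determined how far counterfactual randomization can be reduced when estimating an elementary $\mathcal L_{2.25}$ probability with binary treatments, for $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(n)$. Identification needs no overrides, while the best worst-case sample exponent needs about half of them (Thm. 1, Cor. 1). The same trade-off governs the falsification of a CBN2.25 restriction (Thm. 2). Finding the exponent under a given sparse diagram remains open.

# Appendices

## A Background and Definitions

### A.1 A Family of Fourier Transforms

For an integer $M\ge1$, Euler's beta integral and Fourier inversion give, for real $z$,

$$
\cosh^{-2M}(z/2)=\int_{\mathbb R}e^{i\tau z}w_M(\tau)\,d\tau,\qquad
w_M(\tau)=\frac{4^M|\Gamma(M+i\tau)|^2}{2\pi\,\Gamma(2M)}.\tag{2}
$$

Thus $w_M$ is an even probability density. It decays like $e^{-\pi|\tau|}$ times a polynomial. We also have

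$$
w_M(\tau)=w_M(0)\prod_{j\ge M}\Big(1+\frac{\tau^2}{j^2}\Big)^{-1},\qquad
\frac1{2\sqrt M}\le w_M(0)\le\frac1{\sqrt M}.\tag{3}
$$

The identity is the product formula for $\Gamma$. The lower bound follows from Fourier inversion and $\cosh v\le e^{v^2/2}$. For the upper bound, $w_1(0)=2/\pi$ and $w_{M+1}(0)/w_M(0)=2M/(2M+1)$, so $\sqrt M\,w_M(0)$ decreases. In particular,

$$
\frac{w_n(\tau)}{w_M(\tau)}\le\prod_{j=M}^{n-1}\Big(1+\frac{\tau^2}{j^2}\Big)\qquad(M\le n).\tag{4}
$$

For $t>0$, define

$$
\begin{aligned}
I_M(t)&=\max_{0\le\theta<\pi/2}\,(t\theta+M\ln\cos\theta)\\
&=t\arctan\frac tM-\frac M2\ln\Big(1+\frac{t^2}{M^2}\Big)
=\frac12\int_M^\infty\ln\Big(1+\frac{t^2}{v^2}\Big)dv .
\end{aligned}\tag{5}
$$

The maximum is attained at $\theta=\arctan(t/M)$. By concavity of the logarithm, $I_M(\rho t)\ge\rho^2I_M(t)$ for $0<\rho\le1$. For the same reason, multiplying $\varepsilon$ by a constant changes $\Phi$ by a factor $1+o(1)$.

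### A.2 Lossy Population Recovery

**Theorem 3** (Polyanskiy, Suresh and Wu [12, Thm. 1]). *Suppose binary strings are drawn independently from an unknown distribution, and each coordinate is revealed independently with probability $p\in(0,1)$. For every string length and every $0<\zeta<1/e$, the probability of a prescribed string can be estimated with mean squared error at most $\zeta^2$ from $\lceil\zeta^{-2\max\{1,(1-p)/p\}}\rceil$ samples.*

## B Proofs

### B.1 Supporting Lemmas

**Lemma B.1** (Size of the Exponent).

*(i) If $k=O(T)$, then $\Sigma=\Theta(T)$, and eventually $\Phi=\Sigma$.*

*(ii) If $k/T\to\infty$, then $\Sigma=(1+o(1))\,2L(n/k-1)$.*

*(iii) For all $k$, $\ \Sigma=2I_K(T)-2L+o(\Phi)$.*

*Proof.* Let $\ell(v)=\ln(1+T^2/v^2)$, which is decreasing.

(i) We have $\Sigma\le\int_0^\infty\ell=\pi T$. Since $T=o(n)$, the sum has at least $\lfloor T\rfloor$ terms. The first $\lfloor T\rfloor$ of them are bounded below by a positive constant. Finally, $L=o(T)$.

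(ii) Uniformly for $j>k$, $\ell(j)=(1+o(1))T^2/j^2$. The sum $\sum_{j=k+1}^nj^{-2}$ lies between $\frac{n-k}{(k+1)(n+1)}$ and $\frac{n-k}{kn}$.

(iii) By (5), $0\le\sum_{j\ge K}\ell(j)-2I_K(T)\le\ell(K)$. Also, $\sum_{j>n}\ell(j)=2L+o(L)$. If $K\ge T$, then $\ell(K)\le\ln2=o(\Phi)$. If $K<T$, then $\ell(K)\le\ln(1+T^2)=o(\Phi)$ by (i). $\square$

**Lemma B.2** (A Nearly Invisible Signed Measure). *Let $n\ge2$ and $t>0$. There is a real signed measure $\nu$ on $\{0,1\}^n$, of total mass zero, such that*

$$
\nu(\mathbf 1)\ge\tfrac12\exp\Big(-\frac{(t+2\sqrt n)^2}{n-1}\Big).\tag{6}
$$

*Moreover, for each integer $M\ge1$ there is a probability measure $\mu_M$ of full support such that*

$$
|\nu(C)|\le e^{-I_M(t)}\mu_M(C)\tag{7}
$$

*for every subcube $C$ that fixes at most $M$ coordinates to $1$, and any number to $0$.*

*Proof.* For $z=u+i\theta$ with $0\le\theta<\pi/2$, put $\alpha=\tanh^2(z/2)$ and $\beta=\cosh^{-2}(z/2)$. Then $\alpha+\beta=1$, and

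$$
|\alpha|=\frac{\cosh u-\cos\theta}{\cosh u+\cos\theta},\qquad
|\beta|=\frac{2}{\cosh u+\cos\theta},\qquad
|\alpha|+|\beta|\cos\theta=1 .
$$

Let $p_z$ be the complex product measure that gives each coordinate weight $\alpha$ at $0$ and $\beta$ at $1$. Let $\bar p_z$ be the product probability measure with weights $|\alpha|$ and $|\beta|\cos\theta$. If $C$ fixes $j$ coordinates to $1$, then

$$
|p_z(C)|=(\cos\theta)^{-j}\,\bar p_z(C).\tag{8}
$$

With $\sigma=\sqrt n$, define

$$
\varphi(z)=\frac{e^{itz}}{2\pi\sigma}\Big(\int_0^\sigma e^{ivz}dv\Big)^2,\qquad
\nu=\int_{\mathbb R}\varphi(u)\,p_u\,du .
$$

The measure $\nu$ is real, because $\varphi(-u)=\overline{\varphi(u)}$ and $p_{-u}=p_u$ is real. The function $\varphi$ is entire and is $O(|z|^{-2})$ in the closed upper half-plane. By Plancherel's identity, for every $\theta\ge0$,

$$
\int_{\mathbb R}|\varphi(u+i\theta)|\,du=\frac{e^{-t\theta}}{\sigma}\int_0^\sigma e^{-2v\theta}dv\le e^{-t\theta}.\tag{9}
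$$

The total mass of $\nu$ is $\int\varphi$. Shifting the contour and letting $\theta\to\infty$ shows that it is zero.

By (2) and the monotonicity of $w_n$ on $[0,\infty)$,

$$
\nu(\mathbf 1)=\frac1\sigma\int_0^\sigma\!\!\int_0^\sigma w_n(t+v+v')\,dv\,dv'\ge\sigma\,w_n(t+2\sigma).
$$

Now (6) follows from (3) and $\sum_{j\ge n}j^{-2}\le1/(n-1)$.

Finally, take $\theta=\arctan(t/M)$. The function $p_z(C)$ is analytic and bounded on $0\le\operatorname{Im}z\le\theta$. We may therefore move the integral defining $\nu(C)$ to the line $\operatorname{Im}z=\theta$. Let $\mu_M$ be the mixture of the measures $\bar p_{u+i\theta}$ with density proportional to $|\varphi(u+i\theta)|$. It has full support, since $0<|\alpha|<1$ on this line. By (8) and (9),

$$
|\nu(C)|\le e^{-t\theta}(\cos\theta)^{-M}\mu_M(C),
$$

which is (7). $\square$

The remaining lemmas serve the upper bound. For $A,B\subseteq[n]$, define the *probe*

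$$
h_{A,B}(\mathbf d)=\mathbb I[\mathbf d\text{ has at most }k\text{ ones in }A\text{ and none in }B].
$$

The *weight* of a linear combination of probes is the sum of the absolute values of its coefficients.

**Lemma B.3** (From Probes to Estimators). *If a combination of probes of weight $W$ is within $\varepsilon/2$ of $\mathbb I[\mathbf d=\mathbf 1]$ on $\{0,1\}^n$, then $N_k(n,\varepsilon)\le\lceil12W^2/\varepsilon^2\rceil$.*

*Proof.* We can observe $h_{A,B}(\mathbf D)\,\mathbb I[\mathbf Y_{\mathbf x}=\mathbf y]$ on one unit as follows. Observe all non-treatment variables passively. Set the treatments outside $A\cup B$ to $1$ without reading them, and read the others.

- If a reading is $1$, pass it on.
- If a reading is $0$, and its index lies in $B$ or $k$ overrides have been spent, stop intervening and report $0$.
- If a reading is $0$ in any other case, override it to $1$.

If the end is reached, report $\mathbb I[\mathbf Y=\mathbf y]$. Until the experiment stops, every treatment passed on equals $1$. So the reading at $X_i$ is $1-D_i$, and the report is as claimed.

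For each unit, choose a probe with probability proportional to its absolute coefficient. Multiply the report by $W$ and by the sign of that coefficient. The result has bias at most $\varepsilon/2$ and variance at most $W^2$. Average over the units and apply Chebyshev's inequality. $\square$

For $|\xi|<1$, real $\tau$ and an integer $M\ge1$, write

$$
H_M(\xi,\tau)=(1-\xi^2)^{-M}\Big(\frac{1+\xi}{1-\xi}\Big)^{i\tau}=\sum_{r\ge0}c_{M,r}(\tau)\,\xi^r,
\qquad
f_M(s,\tau)=\frac{c_{M,2s}(\tau)}{\binom{s+M-1}{s}} .
$$

Up to normalization, these are the classical Meixner–Pollaczek polynomials [7, Sec. 9.7]. For $\xi=\tanh(z/2)$ we have $H_M=\cosh^{2M}(z/2)\,e^{i\tau z}$. Taking even parts and putting $\alpha=\xi^2$ gives

$$
\sum_{s\ge0}\binom{s+M-1}{s}\alpha^s(1-\alpha)^Mf_M(s,\tau)=\cos\tau z.\tag{10}
$$

In particular, $f_M$ is real and $f_M(0,\tau)=1$.

**Lemma B.4** (Polynomial Identities).

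*(i) $\int f_M(s,\tau)^2\,w_M(\tau)\,d\tau\le2s+1$.*

*(ii) For $0\le J\le n$, $\ \int f_{n-J+1}(J,\tau)\,w_n(\tau)\,d\tau=\mathbb I[J=0]$.*

*(iii) Arrange $J$ zeros and $M-1\ge K$ ones uniformly at random. Let $S$ count the zeros before the $K$-th one. Then $\mathbb E f_K(S,\tau)=f_M(J,\tau)$.*

*Proof.* For complex $\xi$ near $0$, we have $|H_M(\xi,\tau)|\le2e^{|\tau|}$. The decay of the densities therefore allows us to take Taylor coefficients under the integrals below.

(i) For small real $\xi,\xi'$, Eq. (2) and the addition formula for $\cosh$ give

$$
\int H_M(\xi,\tau)\,\overline{H_M(\xi',\tau)}\,w_M(\tau)\,d\tau=(1-\xi\xi')^{-2M}.
$$

Comparing coefficients of $(\xi\xi')^{2s}$, the integral in (i) equals

$$
\frac{\binom{2s+2M-1}{2s}}{\binom{s+M-1}{s}^2}
=\prod_{j=0}^{s-1}\frac{(2M+2j+1)(j+1)}{(M+j)(2j+1)}
\le\prod_{j=0}^{s-1}\frac{2j+3}{2j+1}=2s+1 .
$$

(ii) By (2), $\int H_{n-J+1}(\xi,\tau)\,w_n(\tau)\,d\tau=(1-\xi^2)^{J-1}$. Its coefficient of $\xi^{2J}$ is $\mathbb I[J=0]$.

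(iii) Take $M$ independent geometric variables, each equal to $g\ge0$ with probability $\alpha^g(1-\alpha)$. Conditional on their sum being $J$, they are uniform over all nonnegative integer $M$-tuples with that sum. This is the law of the $M$ runs of zeros in the arrangement, and $S$ is the sum of the first $K$ runs. Unconditionally, (10) gives $\mathbb Ef_K(S,\tau)=\cos\tau z$, with absolute convergence. Hence

$$
\sum_{J\ge0}\binom{J+M-1}{J}\alpha^J(1-\alpha)^M\,\mathbb E[f_K(S,\tau)\mid J]=\cos\tau z .
$$

The conditional expectations do not depend on $\alpha$. Dividing by $(1-\alpha)^M$ and comparing coefficients with (10) proves the claim. $\square$

**Lemma B.5** (Approximation by Probes). *If $k=O(T)$, then eventually some combination of probes of weight at most $\exp((\frac12+o(1))\Phi)$ is within $\varepsilon/2$ of $\mathbb I[\mathbf d=\mathbf 1]$.*

*Proof.* Fix $0<\delta<1/36$, and put $t=T/\sqrt{1-18\delta}\le\sqrt2\,T$. Let $J$ be the number of zeros in $\mathbf d$. The target is then $\mathbb I[J=0]$.

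*Step 1: Truncating the frequencies.* By Cauchy–Schwarz, (4) and Lemma B.4(i), for $M\le n$ and $s\le n$,

$$
\Big(\int_{-t}^tf_M(s,\tau)\,w_n(\tau)\,d\tau\Big)^2\le(2n+1)\prod_{j=M}^n\Big(1+\frac{t^2}{j^2}\Big).\tag{11}
$$

Let $g(s)=\int_{-t}^tf_K(s,\tau)w_n(\tau)\,d\tau$. Let $A_s$ consist of the first $s+k$ indices in a uniformly random ordering of $[n]$. Define

$$
q=\sum_{s=0}^{n-K}g(s)\ \mathbb E\big[h_{A_s,\emptyset}-h_{A_{s+1},\emptyset}\big].
$$

This function depends on $\mathbf d$ only through $J$. The random ordering serves only to define coefficients, and each probe is still measured in topological order. By (11), the weight $W_q$ of $q$ satisfies

$$
W_q^2\le4n^2(2n+1)\exp\big(\Sigma/(1-18\delta)\big).\tag{12}
$$

If $J>n-K$, all these probes equal $1$, so $q(J)=0$. Otherwise, the difference of probes is the indicator that exactly $s$ zeros precede the $K$-th one. Lemma B.4(iii) then gives

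$$
q(J)=\int_{-t}^tf_M(J,\tau)\,w_n(\tau)\,d\tau,\qquad M=n-J+1.\tag{13}
$$

*Step 2: Small $J$.* Let $1\le J\le\delta n$, so that $n/2\le M\le n$. Eq. (13) applies because $K=o(n)$. Put

$$
\Lambda(\tau)=\sum_{j\ge n}\ln\Big(1+\frac{\tau^2}{j^2}\Big)\ \ge\ n\ln\Big(1+\frac{\tau^2}{4n^2}\Big).
$$

By (4),

$$
\ln(w_n/w_M)\le\delta n\ln(1+4\tau^2/n^2)\le16\,\delta\,\Lambda(\tau).
$$

By (3), $w_n\le n^{-1/2}e^{-\Lambda}$. Bernoulli's inequality gives $e^{\delta\Lambda(\tau)}\ge1+\delta\tau^2/(4n)$. Since $\Lambda$ increases with $|\tau|$,

$$
\int_{|\tau|>t}\frac{w_n^2}{w_M}\,d\tau
\le e^{-(1-17\delta)\Lambda(t)}\int_{\mathbb R}\frac{n^{-1/2}\,d\tau}{1+\delta\tau^2/(4n)}
=\frac{2\pi}{\sqrt\delta}\,e^{-(1-17\delta)\Lambda(t)}=o(\varepsilon^2).\tag{14}
$$

The last step uses $\Lambda(t)=(1+o(1))\,2L/(1-18\delta)$.

By Lemma B.4(ii), $q(J)$ is minus the integral of the integrand in (13) over $|\tau|>t$. Cauchy–Schwarz, Lemma B.4(i) and (14) now give, uniformly for $1\le J\le\delta n$,

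$$
|q(J)|\le\sqrt{2J+1}\cdot o(\varepsilon).\tag{15}
$$

The case $M=n$ of (14) also gives $q(0)=\int_{-t}^tw_n=1-o(\varepsilon)$.

*Step 3: Large $J$.* Let $\delta n<J\le n-K$. Put $b=1-J/n$ and $m=\lceil\delta t\rceil$. The logarithm of the product in (11) is at most $\pi t$, and also at most $t^2/(M-1)=t^2/(nb)$. Hence

$$
\big(b^mq(J)\big)^2\le(2n+1)\,b^{2m}\exp\big(\min\{\pi t,\ t^2/(nb)\}\big).
$$

If $b\le e^{-\pi/\delta}$, this is at most $(2n+1)e^{-\pi t}$. Otherwise $t^2/(nb)=o(t)$, and $b<1-\delta$ gives the bound $(2n+1)e^{-2\delta^2t+o(t)}$. Since $L+\ln n=o(t)$, both cases yield, uniformly,

$$
b^m|q(J)|=o(\varepsilon).\tag{16}
$$

*Step 4: Combining the estimates.* Let $a=\lceil\sqrt n\rceil$, and let $\mathsf C_a$ be the Chebyshev polynomial of the first kind of degree $a$. The polynomial

$$
F(u)=\frac{1-\mathsf C_a(1-2u)}{2a^2u}
$$

satisfies $F(0)=1$ and $0\le F(J/n)\le1/J$ for $1\le J\le n$. By the Chebyshev recurrence, its absolute coefficients sum to at most $7^a$. By Step 1, (15) and (16), the function

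$$
q(J)\,(1-J/n)^m\,F(J/n)
$$

is uniformly within $o(\varepsilon)$ of $\mathbb I[J=0]$.

Each power $(J/n)^r$ is the average of $h_{\emptyset,B}$ over sets $B$ formed by $r$ independent uniform indices. Also, $h_{A,\emptyset}\,h_{\emptyset,B}=h_{A,B}$. The displayed function is therefore a combination of probes of weight $W\le2^m7^aW_q$. By (12),

$$
2\ln W\le\frac{\Sigma}{1-18\delta}+2\delta T+o(T).
$$

Lemma B.1(i) gives $\Phi=\Sigma=\Theta(T)$. Letting $\delta\downarrow0$ completes the proof. $\square$

### B.2 Proofs for Main Theorems

**Proof of Theorem 1.** It suffices to prove $\ln N_k/\Phi\to1$ along every sequence with $L\to\infty$ and $L/n\to0$. Indeed, counterexamples for a fixed $\eta$ and $c\downarrow0$ would form such a sequence.

*(Lower bound: the two models.)* Fix $0<\rho<1$, and apply Lemma B.2 with $t=\rho T$. Put $\lambda=3\varepsilon/\nu(\mathbf 1)$. By (5) and (6),

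$$
\ln\lambda\le(2\rho^2-1)L+o(L),\qquad I_n(t)=\rho^2L+o(L).\tag{17}
$$

Thus eventually $\lambda e^{-I_n(t)}\le1/12$. Let $\mu$ be the equal mixture of $\mu_n$, $\mu_K$ and the point mass at $\mathbf 1$. By (7) with $M=n$, we have $\lambda|\nu(\mathbf d)|\le\mu(\mathbf d)/4$ for every $\mathbf d$. We can therefore define two laws of full support for a pair $(\mathbf D,E)\in\{0,1\}^n\times\{0,1\}$:

$$
P_0(\mathbf d,e)=\tfrac12\mu(\mathbf d),\qquad
P_1(\mathbf d,e)=\tfrac12\mu(\mathbf d)+(2e-1)\lambda\nu(\mathbf d).
$$

The SCM $\mathcal M_r$, for $r\in\{0,1\}$, has exogenous variables $(\mathbf D,E)\sim P_r$ and independent fair bits $R_1,\dots,R_{n+1}$. Its mechanisms are

$$
X_i\leftarrow\begin{cases}1-D_i&\text{if }X_j=1\text{ for all }j<i,\\ R_i&\text{otherwise,}\end{cases}
\qquad
Y\leftarrow\begin{cases}E&\text{if }\mathbf X=\mathbf 1,\\ R_{n+1}&\text{otherwise.}\end{cases}
$$

The exogenous vector $\mathbf D$ is the vector of Def. 1. It has law $\mu$ in both models, and $\mu(\mathbf 1)\ge1/3$. Both observational distributions are strictly positive. The two values of $Q=P(Y_{\mathbf x}=1,\mathbf D=\mathbf 1)$ differ by $3\varepsilon$. A successful procedure thus identifies the model with probability at least $2/3$ under each of them.

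*(Lower bound: information in one unit.)* Give the experimenter the bits $R_i$ in advance, and give it $E$ after the last treatment. This can only help. Condition on those bits, on the procedure's internal randomness, and on the records of earlier units.

The experimenter knows all inputs to each treatment. Reading $X_i$ reveals $D_i$ if those inputs are all $1$, and reveals nothing new otherwise. The experiment is therefore a decision tree on $\mathbf D$, whose leaves partition $\{0,1\}^n$ into subcubes.

Each leaf fixes at most $K$ coordinates to $1$. To see this, let $i^*$ be the last index at which $D_i=1$ is revealed. At every earlier such index, the natural value $0$ was read while the child $X_{i^*}$ received $1$. Each of those indices is an override, so there are at most $k$ of them.

The record of the unit is determined by the leaf $C$ and by $E$. The Kullback–Leibler divergence of its law under $P_1$ from its law under $P_0$ is at most the $\chi^2$-divergence, which is

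$$
\sum_{C,e}\frac{\lambda^2\nu(C)^2}{\mu(C)/2}
\le12\lambda^2\sum_C\frac{\nu(C)^2}{\mu_K(C)}
\le12\lambda^2e^{-2I_K(t)} .
$$

Here we used $\mu\ge\mu_K/3$ and (7).

By the chain rule, the divergence for $N$ adaptively treated units is at most $N$ times this bound. Identifying the model requires total variation distance at least $1/3$. By Pinsker's inequality, it requires divergence at least $2/9$. Hence $N\ge e^{2I_K(t)}/(54\lambda^2)$. Using (17), $I_K(\rho T)\ge\rho^2I_K(T)$ and Lemma B.1(iii), we obtain

$$
\begin{aligned}
\ln N&\ge\rho^2(\Sigma+2L)-2(2\rho^2-1)L-o(\Phi)\\
&=\rho^2\,\Sigma+(1-\rho^2)\,2L-o(\Phi).
\end{aligned}
$$

Taking the better of the bounds with $\rho$ arbitrarily close to $1$ and to $0$ gives $\ln N\ge(1-o(1))\Phi$.

*(Upper bound.)* Passing to subsequences, we may assume that $k=O(T)$ or that $k/T\to\infty$. The first case follows from Lemmas B.3 and B.5, since there $L=o(\Phi)$.

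In the second case, fix $0<\delta<1/2$ and set $p=(1-\delta)k/n$. For each unit, select each treatment independently with probability $p$, and abort if more than $k$ are selected. Read the selected treatments, pass on the value $1$ for every treatment, and observe $\mathbf Y$. Retain $\mathbb I[\mathbf Y=\mathbf y]$ with probability $p$.

Unless the procedure aborts, its data coincide with lossy samples of the string $(\mathbf D,\mathbb I[\mathbf Y_{\mathbf x}=\mathbf y])$. The query $Q$ is the probability that this string is all ones. Apply Thm. 3 with $\zeta=\varepsilon/2$. By Lemma B.1(ii), the number of units satisfies

$$
\ln N\le(2+o(1))L\max\Big\{1,\ \frac{n}{(1-\delta)k}-1\Big\}\le(1+O(\delta)+o(1))\,\Phi .
$$

By Markov's inequality and the Chernoff bound, the failure probability is at most $\frac14+Ne^{-\delta^2k/2}$. Since $\ln N=O(T^2/k)=o(k)$, this is eventually below $1/3$. Letting $\delta\downarrow0$ completes the proof. $\square$

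**Proof of Corollary 1.** The first two rows follow from Lemma B.1(i), Lemma B.1(iii) and (5). The third follows from Lemma B.1(ii). If $k=O(T)$, then $\Phi/L\to\infty$. The last assertion therefore follows from the third row by passing to subsequences. $\square$

**Proof of Theorem 2.** In $\mathcal M_0$, the bit $E$ is independent of $\mathbf D$, so $\mathcal M_0$ is compatible with $\mathcal G_n$. In $\mathcal M_1$, we have $P(Y_{\mathbf x}=1)=1/2$, because $\nu$ has total mass zero. Hence $\Delta=\lambda\nu(\mathbf 1)=3\varepsilon$. Every valid test distinguishes these two models, so the lower bound above applies.

For the upper bound, estimate each of the three probabilities in $\Delta$ within $\varepsilon/8$. Two are conflict queries, and the third needs $O(\varepsilon^{-2})$ units under $do(\mathbf x)$. Medians of a constant number of repetitions make all three estimates accurate with probability at least $2/3$. After clipping them to $[0,1]$, the error in $\Delta$ is at most $3\varepsilon/8$. Reject when $|\widehat\Delta|>\varepsilon/2$. By Thm. 1 and the remark after (5), this uses $\exp((1+o(1))\Phi)$ units. $\square$

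**Proof of Corollary 2.** Put $a_i=1-d_i$, so that $\mathbb I[\mathbf d=\mathbf 1]=1-\mathrm{OR}(\mathbf a)$. For $k=0$, the probes are exactly the monomials in $\mathbf a$, viewed as functions on $\{0,1\}^n$. Lemma B.5 and Cor. 1 give $\ln W(n,\varepsilon)\le(\pi/2+o(1))T$. Conversely, Lemma B.3 gives

$$
N_0(n,2\varepsilon)\le\big\lceil3\,(W(n,\varepsilon)+1)^2/\varepsilon^2\big\rceil .
$$

The matching lower bound follows from Cor. 1 and $L=o(T)$. $\square$

## C Frequently Asked Questions

Q1. What if the budget counts counterfactually randomized variables, even when the assigned value agrees with the natural one?

**Answer.** That experimenter is weaker, so the lower bound still holds. It remains sharp when $k=o(T)$, by using the design for $k=0$. It also remains sharp when $k/T\to\infty$, because that design reads at most $k$ treatments. We do not determine the constant for this variant when $k=\Theta(T)$.

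Q2. Is the query hard only because it concerns a rare subpopulation?

**Answer.** No. In both hard models, at least a third of the units decline every treatment, and the law of $\mathbf D$ may be disclosed. The lower bound therefore also applies to the conditional probability $P(Y_{\mathbf x}=1\mid\mathbf D=\mathbf 1)$.

Q3. Does the lower bound hold for every diagram and accuracy?

**Answer.** No. It is a worst-case bound, witnessed on the complete diagram, and further graphical assumptions can make estimation cheaper. Thm. 1 determines the sample size only up to a factor $\exp(o(\Phi))$. It gives no exact leading constant for fixed $\varepsilon$, or when $\ln(1/\varepsilon)$ is proportional to $n$.
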